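# A coupled viscosity extragradient method with optimal residual rates for monotone variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yao proved that an implicit viscosity extragradient scheme in a Hilbert space converges weakly to a fixed point of a nonexpansive mapping $S$ that solves the variational inequality of a monotone Lipschitz mapping $A$, whenever such a point exists. Under the same assumptions on the mappings, we give an explicit, strongly convergent scheme whose two residuals decay at prescribed speeds. For any $s,t>0$ with $s+t=1$, suitable parameters make them $o(n^{-s})$ and $o(n^{-t})$ at the last iterate. In infinite dimension, no method with a bounded number of evaluations per step, even a randomized one, can guarantee positive exponents with $s+t>1$. We also determine, up to absolute constants, the dimension-free number of evaluations of each mapping needed to meet two arbitrary small tolerances.

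## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the nearest point mapping onto $C$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.

**Definition 1.1.** A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. A mapping $S:C\to C$ is

(i) an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha\in[0,1)$;

(ii) *nonexpansive* if it is $1$-Lipschitz;

(iii) *pseudocontractive* if $I-S$ is monotone.

If $S$ is nonexpansive, then $S$ is pseudocontractive and $I-S$ is $2$-Lipschitz. Write $F(S)$ for the fixed point set of $S$, and put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
For a monotone $k$-Lipschitz mapping $A$, we seek a point of $\Omega=F(S)\cap VI(C,A)$. A point $x\in C$ belongs to $\Omega$ exactly when both residuals
$$r_S(x)=\|x-Sx\|,\qquad r_A(x)=\|x-P_C(x-k^{-1}Ax)\|$$
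vanish.

Nadezhkina and Takahashi [13] obtained a weakly convergent method for this problem from Korpelevich's extragradient step [9]. Ceng and Yao added implicit relaxation and a viscosity term in the sense of Moudafi [12].

**Theorem 1.1** ([6, Theorem 3.1]). *Suppose that $A$ is monotone and $k$-Lipschitz, $S$ is nonexpansive, $f:C\to C$ is a contraction, and $\Omega\neq\emptyset$. From $x_0\in C$, define*
$$\begin{cases}y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\ t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n.\end{cases}$$
*Assume that $\alpha_n\ge0$, $\sum\alpha_n<\infty$, $\inf\beta_n>0$, $\sup(\alpha_n+\beta_n)<1$, $\mu_n\in(0,1]$, $\mu_n\to1$, and that $\{\lambda_n\}$ stays in a compact subset of $(0,1/k)\cap(0,1]$. Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit in $\Omega$.*

Strongly convergent methods have since been given for wider classes of mappings $S$; see Maingé [11] and Tan, Liu and Qin [18]. These theorems are qualitative. Summing the Fejér inequalities behind such methods leads to bounds of order $n^{-1/2}$ at the best iterate.

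Much more is known for each of the two problems alone. Halpern and viscosity iterations give $r_S(x_n)=O(1/n)$ [16, 10], which is optimal [14]. Anchored extragradient methods give $r_A(x_n)=O(1/n)$ [21, 4, 1, 7]. For hierarchical problems, diagonal methods trade an inner residual $O(n^{-s})$ against an outer error $O(n^{-(1-s)})$; see [2, 22]. That outer error is a function value or a gap, not a residual. For a positive definite quadratic function, the function value error has the order of the *square* of the residual.

Here we determine which pairs of rates are possible for $r_S$ and $r_A$ at one point. We replace the scheme of Theorem 1.1 by the explicit scheme
$$\begin{cases}x_0=y_0\in C,\\ u_n=P_C\big(x_n-\mu(x_n-Sx_n)-\beta_n(x_n-y_n)-\alpha_n(x_n-f(x_n))\big),\\ v_n=P_C\big(y_n-\lambda Ay_n-\beta_n(y_n-x_n)-\alpha_n(y_n-f(y_n))\big),\\ x_{n+1}=P_C\big(x_n-\mu(u_n-Su_n)-\beta_n(u_n-v_n)-\alpha_n(u_n-f(u_n))\big),\\ y_{n+1}=P_C\big(y_n-\lambda Av_n-\beta_n(v_n-u_n)-\alpha_n(v_n-f(v_n))\big).\end{cases}\tag{1.1}$$
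Here $f$ is an $\alpha$-contraction, $I-S$ is $\ell$-Lipschitz, and:

(i) $0<\alpha_n\le\beta_n\le1/10$;

(ii) $\{\beta_n\}$ and $\{\alpha_n/\beta_n\}$ are nonincreasing, and $\alpha_n/\beta_n\to0$;

(iii) $1/\alpha_{n+1}-1/\alpha_n\le(1-\alpha)/8$;

(iv) $0<\lambda\le1/(4k)$ and $0<\mu\le1/(4\ell)$.

For mappings as in Theorem 1.1, we prove the following.

* Both sequences converge strongly to the point $q=P_\Omega f(q)$. For each $s\in[1/2,1)$, suitable parameters give $r_S(x_n)=o(n^{-s})$ and $r_A(x_n)=o(n^{-(1-s)})$, with the exponents interchanged at $y_n$. This holds even for Lipschitz pseudocontractive $S$ (Theorem 3.1 and Corollary 3.1).
* The resulting estimate $r_S(x_n)r_A(x_n)=o(1/n)$ is optimal in $\ell^2$ among all methods with a bounded number of evaluations per step (Theorems 4.1 and 4.2).
* Let $\operatorname{dist}(x_0,\Omega)\le R$ and $0<\varepsilon,\delta\le R/8$. The optimal dimension-free numbers of evaluations of $S$ and of $A$ needed for $r_S\le\varepsilon$ and $r_A\le\delta$ have the orders
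$$\frac{R^2}{\varepsilon(\varepsilon+\delta)}\quad\text{and}\quad\frac{R^2}{\delta(\varepsilon+\delta)}.$$
A second procedure attains both at once (Theorem 3.2 and Corollary 4.1). When $C=H$ and $A$ is known in full, we also find the leading constant for $S$ (Theorem 4.3).

Several tools come from earlier work. The product space formulation goes back to Pierra [15]. Lemma 3.1(b) is a weighted form of the monotonicity of the extragradient residual [8, 3]. Tikhonov terms have been used to accelerate extragradient methods in [1, 7]. Theorem 3.2 uses the relative error step of Solodov and Svaiter [17]. The lower bounds use a shift, as in [14], hidden by a random frame, as in [19, 5]. The ingredients added here are the residual estimate under a varying coupling $\beta_n$ and the last coordinate of the mapping (4.1), which ties the two residuals together at every scale.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $X$. Its normal cone at $z\in K$ is
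$$N_K(z)=\{\xi\in X:\langle\xi,w-z\rangle\le0\ \ \forall w\in K\}.$$
The projection $P_K$ is nonexpansive, and $z=P_Kv$ if and only if $v-z\in N_K(z)$. For $G:K\to X$, put
$$r(G,z)=\|z-P_K(z-Gz)\|,\qquad \hat r(G,z)=\operatorname{dist}(0,Gz+N_K(z)).$$
With $K=C$, we have $r_A=r(A/k,\cdot)$ and $r_S=r(I-S,\cdot)=2r((I-S)/2,\cdot)$. In particular, $F(S)=VI(C,I-S)$.

**Lemma 2.1.** *Let $G:K\to X$ be monotone and $\kappa$-Lipschitz.*

(a) *$r(G,z)\le\hat r(G,z)$, and $r(G,\cdot)$ is $(2+\kappa)$-Lipschitz.*

(b) *$r(G,z)\le2r(G/2,z)$.*

(c) *$VI(K,G)$ is closed and convex. If $z_n\in K$, $z_n\rightharpoonup z$ and $\hat r(G,z_n)\to0$, then $z\in VI(K,G)$.*

*Proof.* These facts are standard. Part (a) follows from nonexpansiveness of $P_K$, since $z=P_K(z+\xi)$ for $\xi\in N_K(z)$.

For (b), put $a=z-P_K(z-Gz/2)$ and $b=z-P_K(z-Gz)$. Then $2a-Gz\in N_K(z-a)$ and $b-Gz\in N_K(z-b)$, so $\langle2a-b,b-a\rangle\ge0$. Thus $2\|a\|^2+\|b\|^2\le3\|a\|\|b\|$, which forces $\|b\|\le2\|a\|$.

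For (c), Minty's lemma gives $VI(K,G)=\{z\in K:\langle Gw,w-z\rangle\ge0\ \forall w\in K\}$. Now pass to the limit in $\langle Gw,w-z_n\rangle\ge-\hat r(G,z_n)\|w-z_n\|$. ∎

**Lemma 2.2** (Xu [20]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n$, where $\sigma_n\in(0,1)$, $\sum\sigma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.3** (Lieder [10]). *Let $U:H\to H$ be nonexpansive with $Up=p$, and let $x_{j+1}=(x_0+(j+1)Ux_j)/(j+2)$. Then $\|x_j-p\|\le\|x_0-p\|$ and $\|x_j-Ux_j\|\le2\|x_0-p\|/(j+1)$.*

## 3. Strong Convergence Theorem

The main theorem rests on two lemmas. The first describes a single extragradient step.

**Lemma 3.1.** *Let $G:K\to X$ be $(1/\sqrt2)$-Lipschitz. For $z\in K$, put $w=P_K(z-Gz)$ and $z^+=P_K(z-Gw)$.*

(a) *For every $p\in K$,*
$$\|z^+-p\|^2\le\|z-p\|^2-2\langle Gw,w-p\rangle-\tfrac12\|z-w\|^2.$$

(b) *Let $Q$ be a self-adjoint operator with $0\le Q\le\frac12I$ such that $G-Q$ is monotone. Put $g^+=z-z^++Gz^+-Gw$. Then $g^+\in Gz^++N_K(z^+)$, and*
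$$\|g^+\|^2+\langle Qg^+,g^+\rangle\le\|g\|^2\qquad\forall g\in Gz+N_K(z).$$

*Proof.* (a) The projection defining $z^+$ gives
$$\begin{aligned}\|z^+-p\|^2&\le\|z-p\|^2-\|z-z^+\|^2-2\langle Gw,z^+-p\rangle\\&=\|z-p\|^2-2\langle Gw,w-p\rangle-\|z-w\|^2-\|z^+-w\|^2+2\langle z-Gw-w,z^+-w\rangle.\end{aligned}$$
Since $z-Gz-w\in N_K(w)$, the last term is at most
$$2\langle Gz-Gw,z^+-w\rangle\le\tfrac12\|z-w\|^2+\|z^+-w\|^2.$$

(b) Put $a=z-w$, $b=z-z^+$ and $e=Gz^+-Gw$. Then $g^+=b+e$ and $2\|e\|^2\le\|a-b\|^2$. The inclusions
$$g-Gz\in N_K(z),\qquad a-Gz\in N_K(w),\qquad g^+-Gz^+=b-Gw\in N_K(z^+)$$
yield, respectively,
$$\langle Gz,a\rangle\le\langle g,a\rangle,\qquad\langle Gz,b-a\rangle\le\langle a,b-a\rangle,\qquad-\langle Gz^+,b\rangle\le-\langle g^+,b\rangle.$$
Adding them and using monotonicity of $G-Q$, we get
$$\begin{aligned}2\langle Qb,b\rangle&\le2\langle g,a\rangle+2\langle a,b-a\rangle-2\langle g^+,b\rangle\\&=\|g\|^2-\|g^+\|^2-\|g-a\|^2-\|a-b\|^2+\|e\|^2\\&\le\|g\|^2-\|g^+\|^2-\|e\|^2.\end{aligned}$$
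Finally, $\langle Qg^+,g^+\rangle\le2\langle Qb,b\rangle+2\langle Qe,e\rangle\le2\langle Qb,b\rangle+\|e\|^2$. ∎

The second lemma lets the operator vary with $n$. The term containing $Q$ in Lemma 3.1(b) absorbs the variation of the coupling.

**Lemma 3.2.** *Let $M:K\to X$ be monotone and $\frac14$-Lipschitz, let $\varphi:K\to K$ be an $\alpha$-contraction, and let $L$ be a linear orthogonal projection of $X$, possibly zero. Suppose that $z^*\in VI(K,M)$, $Lz^*=0$, and that (i)–(iii) hold. From $z_0\in K$, define*
$$G_n=M+2\beta_nL+\alpha_n(I-\varphi),\qquad w_n=P_K(z_n-G_nz_n),\qquad z_{n+1}=P_K(z_n-G_nw_n).\tag{3.1}$$
*Put $\xi_{n+1}=z_n-G_nw_n-z_{n+1}\in N_K(z_{n+1})$, $\sigma_n=(1-\alpha)\alpha_n$, and*
$$D=\max\Big\{\|z_0-z^*\|,\ \frac{2\|\varphi(z^*)-z^*\|}{1-\alpha}\Big\}.$$
*Then, for $n\ge0$, we have $\|z_n-z^*\|\le D$ and*
$$\|z_{n+1}-z^*\|^2\le(1-\sigma_n)\|z_n-z^*\|^2+2\alpha_n\langle\varphi(z^*)-z^*,w_n-z^*\rangle.\tag{3.2}$$
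*For $n\ge1$, we have*
$$\|z_n-w_n\|\le\frac{4D\alpha_n}{\alpha_1},\qquad\|Mz_n+\xi_n+2\beta_nLz_n\|\le\frac{5D\alpha_n}{\alpha_1},\tag{3.3}$$
$$2\beta_n\|Lz_n\|^2\le\frac{5D\alpha_n}{\alpha_1}\|z_n-z^*\|.\tag{3.4}$$

*Proof.* By (i), $G_n$ is Lipschitz with constant $0.65<1/\sqrt2$. Put $Q_n=2\beta_nL+\sigma_nI$. Then $\sigma_nI\le Q_n\le\frac12I$, and $G_n-Q_n$ is monotone. With $\tau_n=1-\alpha_{n+1}/\alpha_n$, conditions (ii) and (iii) give
$$0\le\tau_n\le\sigma_n/8,\qquad0\le\beta_n-\beta_{n+1}\le\tau_n\beta_n.\tag{3.5}$$

*Step 1. The distance estimates.* Since $\langle Mw_n,w_n-z^*\rangle\ge0$ and $Lz^*=0$, Lemma 3.1(a) gives
$$\begin{aligned}\|z_{n+1}-z^*\|^2\le{}&\|z_n-z^*\|^2-2\sigma_n\|w_n-z^*\|^2-\tfrac12\|z_n-w_n\|^2\\&+2\alpha_n\langle\varphi(z^*)-z^*,w_n-z^*\rangle.\end{aligned}$$
This implies (3.2), because $\|z_n-z^*\|^2\le2\|w_n-z^*\|^2+2\|z_n-w_n\|^2$ and $\sigma_n\le1/10$.

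The last term of the display is also at most $\sigma_nD\|w_n-z^*\|\le\sigma_n\|w_n-z^*\|^2+\sigma_nD^2/4$. Hence
$$\|z_{n+1}-z^*\|^2\le(1-\sigma_n/2)\|z_n-z^*\|^2+\sigma_nD^2/4.$$
By induction $\|z_n-z^*\|\le D$, and therefore $\|z_n-\varphi(z_n)\|\le2D$.

For later use, note that $\langle Mz+\xi,z-z^*\rangle\ge0$ for $z\in K$ and $\xi\in N_K(z)$. Thus
$$2\beta_n\|Lz\|^2\le\|Mz+\xi+2\beta_nLz\|\,\|z-z^*\|.\tag{3.6}$$

*Step 2. The first residual.* Put $g_n=G_nz_n+\xi_n$ for $n\ge1$, and $g_n^+=G_nz_{n+1}+\xi_{n+1}$ for $n\ge0$. Then $g_{n+1}=g_n^+-h_n$, where
$$h_n=2(\beta_n-\beta_{n+1})Lz_{n+1}+\tau_n\alpha_n(z_{n+1}-\varphi(z_{n+1})).$$
From $z^*=P_K(z^*-Mz^*)$ we obtain $\|w_0-z^*\|\le D+\|G_0z_0-Mz^*\|\le1.7D$. Consequently,
$$\|g_0^+\|\le\|z_0-z_1\|+0.65\|z_1-w_0\|\le3.8D.$$
By (3.5), $\|h_0\|\le D/200$. Hence $\|g_1\|\le4D$.

*Step 3. With $\Gamma=4D/\alpha_1$, we have $\|g_n\|\le\Gamma\alpha_n$ for all $n\ge1$.* Step 2 is the case $n=1$. Assume the bound for some $n$. Young's inequality and $I\le\frac12Q_n^{-1}$ give
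$$\|g_{n+1}\|^2\le\|g_n^+\|^2+\tfrac12\langle Q_ng_n^+,g_n^+\rangle+\tfrac52\langle Q_n^{-1}h_n,h_n\rangle.$$
The bounds on $Q_n$ imply $I+\frac12Q_n\le(1-\sigma_n/3)(I+Q_n)$. Lemma 3.1(b) therefore yields
$$\|g_{n+1}\|^2\le(1-\sigma_n/3)\Gamma^2\alpha_n^2+\tfrac52\langle Q_n^{-1}h_n,h_n\rangle.\tag{3.7}$$
The same lemma gives $\|g_n^+\|\le\Gamma\alpha_n$. By (3.6) at $z_{n+1}$,
$$2\beta_n\|Lz_{n+1}\|^2\le(\Gamma+2D)D\alpha_n.$$
The norm of $Q_n^{-1}$ is at most $1/(2\beta_n)$ on the range of $L$, and at most $1/\sigma_n$ on $X$. Using (3.5), $\sigma_n\le\alpha_n$ and $D\le\Gamma/40$, we find
$$\begin{aligned}\tfrac52\langle Q_n^{-1}h_n,h_n\rangle&\le5\tau_n^2\Big(2\beta_n\|Lz_{n+1}\|^2+\frac{4D^2\alpha_n^2}{\sigma_n}\Big)\\&\le\frac{5\tau_n^2\alpha_n^2}{\sigma_n}(\Gamma D+6D^2)\le\frac{\sigma_n}{384}\Gamma^2\alpha_n^2.\end{aligned}$$
Substitution in (3.7) closes the induction:
$$\|g_{n+1}\|^2\le(1-\sigma_n/4)\Gamma^2\alpha_n^2\le(1-\tau_n)^2\Gamma^2\alpha_n^2=\Gamma^2\alpha_{n+1}^2.$$

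*Step 4. Conclusion.* Lemma 2.1(a) gives $\|z_n-w_n\|\le\|g_n\|$. Also,
$$\|Mz_n+\xi_n+2\beta_nLz_n\|\le\|g_n\|+2D\alpha_n.$$
These prove (3.3), and (3.4) follows from (3.6). ∎

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $k$-Lipschitz. Let $S:C\to C$ be pseudocontractive with $I-S$ being $\ell$-Lipschitz, and let $f:C\to C$ be an $\alpha$-contraction. Assume that $\Omega\ne\emptyset$ and that (i)–(iv) hold.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of (1.1) converge strongly to the unique point $q$ with $q=P_\Omega f(q)$. With*
$$d=\frac1{\alpha_1}\max\Big\{\|x_0-q\|,\ \frac{2\|f(q)-q\|}{1-\alpha}\Big\},$$
*we have, for every $n\ge1$,*
$$\max\{\mu\,r_S(x_n),\ \lambda\,\hat r(A,y_n)\}\le9d\sqrt{\alpha_n\beta_n},\qquad\|x_n-y_n\|\le d\sqrt{\alpha_n/\beta_n}.\tag{3.8}$$
*Moreover, the two left-hand sides are $o(\sqrt{\alpha_n\beta_n})$ and $o(\sqrt{\alpha_n/\beta_n})$, respectively.*

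**Remark 3.1.** All mappings admitted in Theorem 1.1 are admitted here, with $\ell=2$. One step of (1.1) evaluates each of $S$, $A$ and $f$ twice, and no equation has to be solved. The numerical constants have not been optimized.

*Proof of Theorem 3.1.* By Lemma 2.1(c), $\Omega$ is closed and convex. Hence $q$ exists and is unique by the contraction principle.

*Step 1. Reduction to Lemma 3.2.* Take $X=H\times H$, $K=C\times C$, $z^*=(q,q)$ and
$$M(x,y)=(\mu(x-Sx),\lambda Ay),\qquad L(x,y)=\tfrac12(x-y,y-x),\qquad\varphi(x,y)=(f(x),f(y)).$$
The hypotheses of the lemma hold. Scheme (3.1) becomes (1.1), with $z_n=(x_n,y_n)$, $w_n=(u_n,v_n)$ and $D=\sqrt2\,\alpha_1d$.

*Step 2. The bounds (3.8).* Since $2\|Lz_n\|^2=\|x_n-y_n\|^2$, inequality (3.4) gives
$$\beta_n\|x_n-y_n\|^2\le5\sqrt2\,d\alpha_n\|z_n-z^*\|\le10\alpha_1d^2\alpha_n\le d^2\alpha_n.\tag{3.9}$$
We have $N_K(x,y)=N_C(x)\times N_C(y)$. Reading (3.3) in each component, we get
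$$\max\{\mu\,\hat r(I-S,x_n),\ \lambda\,\hat r(A,y_n)\}\le5\sqrt2\,d\alpha_n+\beta_n\|x_n-y_n\|.\tag{3.10}$$
Now (3.8) follows from $\alpha_n\le\beta_n$ and Lemma 2.1(a).

*Step 3. Strong convergence.* By (ii), $\alpha_n\to0$ and $\alpha_n/\beta_n\to0$. Hence $x_n-y_n\to0$, $z_n-w_n\to0$, and both residuals in (3.10) tend to zero. By Lemma 2.1(c), each weak cluster point of the bounded sequence $\{w_n\}$ has the form $(p,p)$ with $p\in\Omega$. For such $p$ we have $\langle f(q)-q,p-q\rangle\le0$. Thus
$$\limsup_{n\to\infty}\langle\varphi(z^*)-z^*,w_n-z^*\rangle\le0.$$
Condition (iii) implies $\sum\alpha_n=\infty$. Lemma 2.2, applied to (3.2), gives $z_n\to z^*$.

*Step 4. The little-o estimates.* Step 3 and the first inequality in (3.9) give $\beta_n\|x_n-y_n\|^2=o(\alpha_n)$. Insert this in (3.10) and use $\alpha_n=o(\sqrt{\alpha_n\beta_n})$. ∎

**Corollary 3.1.** *In Theorem 3.1, fix $s\in[1/2,1)$ and take*
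$$\alpha_n=\frac8{80+(1-\alpha)n},\qquad\beta_n=\frac{(10\alpha_n)^{2s-1}}{10}.\tag{3.11}$$
*Then $x_n\to q$, $y_n\to q$, and*
$$r_S(x_n)=o(n^{-s}),\quad r_A(x_n)=o(n^{-(1-s)}),\qquad r_A(y_n)=o(n^{-s}),\quad r_S(y_n)=o(n^{-(1-s)}).$$
*If $S$ is nonexpansive, $f\equiv x_0$, $\alpha=0$, $\mu=1/8$ and $\lambda=1/(4k)$, then for all $n\ge1$ each residual is also at most $c\operatorname{dist}(x_0,\Omega)$ times the indicated power of $n$, where $c$ is an absolute constant.*

*Proof.* Conditions (i)–(iii) hold, with $\sqrt{\alpha_n\beta_n}=(10\alpha_n)^s/10$ and $\sqrt{\alpha_n/\beta_n}=(10\alpha_n)^{1-s}$. Apply Theorem 3.1 together with
$$r_A(y_n)\le k^{-1}\hat r(A,y_n),\qquad r_A(x_n)\le r_A(y_n)+3\|x_n-y_n\|,\qquad r_S(y_n)\le r_S(x_n)+\ell\|x_n-y_n\|.$$
In the last case of the statement, $d=\frac{81}4\operatorname{dist}(x_0,\Omega)$. ∎

Scheme (1.1) evaluates both mappings equally often. If the tolerances are fixed in advance, Lemma 3.2 also gives a procedure that saves evaluations of the mapping with the larger tolerance. We state it for a finite family.

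**Theorem 3.2.** *Let $F_1,\dots,F_m:C\to H$, $m\ge2$, be monotone and $1$-Lipschitz. Suppose that some $p\in\bigcap_iVI(C,F_i)$ lies within distance $R$ of $x_0\in C$. Let $0<\varepsilon_1\le\dots\le\varepsilon_m\le R$.*

*There is a deterministic procedure, which does not use $R$, that finds $y\in C$ with $r(F_i,y)\le\varepsilon_i$ for all $i$. It evaluates $F_1$ at most $cR^2/(\varepsilon_1\varepsilon_2)$ times, and each $F_i$ with $i\ge2$ at most $cR^2/\varepsilon_i^2$ times. The constant $c$ is absolute.*

*Proof.* Put $\theta=\varepsilon_2/\varepsilon_1\ge1$.

*Step 1. For any $x\in C$, $O(\theta)$ evaluations of $F_1$ produce $y\in C$ and $v\in F_1y+N_C(y)$ such that $e=\theta v+y-x$ satisfies $\|e\|\le\frac12\|x-y\|$.*

The mapping $Bz=F_1z+(z-x)/\theta$ is $2$-Lipschitz and strongly monotone with modulus $1/\theta$. Let $y^*$ be the unique point of $VI(C,B)$. Run (3.1) with
$$K=C,\quad M=B/8,\quad L=0,\quad\varphi\equiv x,\quad z_0=x,\quad\alpha_n=\frac8{n+80},\quad\beta_n=\frac1{10}.$$
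Here $\alpha=0$ and $D=2\|x-y^*\|$. For $n=\lceil20000\,\theta\rceil$, set $y=z_n$ and $v=F_1y+8\xi_n$. By (3.3),
$$\|e\|=8\theta\|Mz_n+\xi_n\|\le\frac{6480\,\theta}{n+80}\|x-y^*\|\le\tfrac13\|x-y^*\|.$$
Since $e\in\theta By+N_C(y)$, strong monotonicity gives $\|y-y^*\|\le\|e\|$. Thus $\|x-y\|\ge\frac23\|x-y^*\|\ge2\|e\|$.

*Step 2. The procedure.* Start from $x=x_0$. Each round computes $y,v$ as in Step 1 and continues as follows.

1. If $\|x-y\|>\varepsilon_2/6$, replace $x$ by $P_C(x-\theta v)$ and end the round.
2. Otherwise, test $r(F_i,y)\le\varepsilon_i$ for $i=2,\dots,m$, in this order. At the first failure, replace $x$ by $P_C\big(x-\frac12F_iP_C(x-\frac12F_ix)\big)$ and end the round.
3. If no test fails, return $y$.

A returned point meets the first tolerance too, since $r(F_1,y)\le\|v\|\le3\|x-y\|/(2\theta)\le\varepsilon_1$.

*Step 3. The count.* We have $x-\theta v=y-e$ and $\langle v,y-p\rangle\ge0$. Therefore
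$$\|x-\theta v-p\|^2-\|x-p\|^2=\|e\|^2-\|x-y\|^2-2\theta\langle v,y-p\rangle\le-\tfrac34\|x-y\|^2.$$
So a round of the first kind reduces $\|x-p\|^2$ by at least $\varepsilon_2^2/48$.

If test $i$ fails, Lemma 2.1 gives $r(F_i,x)\ge\varepsilon_i/2$ and $r(F_i/2,x)\ge\varepsilon_i/4$. By Lemma 3.1(a), that round reduces $\|x-p\|^2$ by at least $\varepsilon_i^2/32$.

There are thus at most $1+48R^2/\varepsilon_2^2$ rounds, which proves the bound for $F_1$. For $i\ge2$, a round that evaluates $F_i$ either is the last one or ends with the failure of a test $j\ge i$. There are at most $1+32R^2/\varepsilon_i^2$ such rounds, and each evaluates $F_i$ at most three times. ∎

## 4. Optimality Theorems

In this section $C=H=\ell^2$, $k=1$ and $x_0=0$, so $r_A(x)=\|Ax\|$. A *problem* is a pair $(S,A)$ with $S$ nonexpansive, $A$ monotone and $1$-Lipschitz, and $\Omega\ne\emptyset$.

A *method* repeatedly chooses a mapping and a point at which to evaluate it, and then returns a point. Each choice is a Borel function of the earlier answers and of a random seed. The points need not lie in the span of the answers. Bounds on the number of evaluations are understood to hold on every run.

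**Lemma 4.1.** *Let $N\ge0$ be an integer, let $\eta\in(0,1)$, and let $c,\rho>0$ satisfy $c^2<\rho^2/(N+1)$. There exist $\nu\in\mathbb N$ and a random nonexpansive self-mapping $T$ of $E=\mathbb R^\nu\times\mathbb R$ with the following properties.*

(a) *$T$ has a fixed point $(p,0)$ with $\|p\|\le\rho$.*

(b) *If a method with a seed independent of $T$ evaluates $T$ at most $N$ times, then with probability at least $1-\eta$ its output $z=(x,t)$ satisfies*
$$\|z-Tz\|\big(\|z-Tz\|+2|t|\big)\ge c^2.$$

*Proof.* Put $n=N+1$ and define $h>0$ by $c+nh=\rho/\sqrt n$. Let $e_1,\dots,e_n$ be a uniformly distributed orthonormal frame in $\mathbb R^\nu$. Let $P$ be the projection onto the closed ball of radius $\rho$ about the origin. Define
$$a_i(x)=\max\{\langle Px,e_i\rangle-h,0\},$$
$$T(x,t)=\Big((c+nh)e_1+\sum_{i=1}^{n-1}a_i(x)e_{i+1},\ \sqrt{t^2+(c-a_n(x))^2}\Big).\tag{4.1}$$

*Step 1. Properties of $T$.* The triangle inequality in $\mathbb R^2$ gives
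$$\|T(x,t)-T(x',t')\|^2\le\sum_{i=1}^n|a_i(x)-a_i(x')|^2+|t-t'|^2\le\|x-x'\|^2+|t-t'|^2.$$
The vector $p=\sum_{i=1}^n(c+(n-i+1)h)e_i$ has norm at most $\rho$, and $a_i(p)=c+(n-i)h$. Hence $T(p,0)=(p,0)$.

Suppose that $a_n(x)=0$. Then the last coordinate of $Tz-z$ is $b=\sqrt{t^2+c^2}-t>0$, and $b(b+2t)=c^2$. So the inequality in (b) holds at $z$.

*Step 2. With probability at least $1-\eta$, the output has $a_n(x)=0$.* We may assume that exactly $N$ evaluations are made. Consider an auxiliary run in which the $j$th evaluation is answered by
$$T_j(x,t)=\Big((c+nh)e_1+\sum_{i<j}a_i(x)e_{i+1},\ \sqrt{t^2+c^2}\Big).$$
Let $\tilde x_1,\dots,\tilde x_N$ be the first components of its evaluation points, and let $\tilde x_n$ be the first component of its output.

The mapping $T_j$ involves only $e_1,\dots,e_j$. Hence $\tilde x_j$ depends only on the seed and on $e_1,\dots,e_{j-1}$. Given these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\nu-N$. Therefore
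$$\mathbb E\langle P\tilde x_j,e_i\rangle^2\le\rho^2/(\nu-N).$$
By Chebyshev's inequality, we have $a_i(\tilde x_j)=0$ for all $1\le j\le i\le n$, outside an event of probability at most $n^2\rho^2/(h^2(\nu-N))$. Choose $\nu$ so that this number is at most $\eta$.

Outside the exceptional event, $T$ agrees with $T_j$ at the $j$th evaluation point. By induction on $j$, the true and auxiliary runs coincide. Their common output has $a_n(\tilde x_n)=0$. ∎

**Theorem 4.1.** *Let $R>0$ and $\eta\in(0,1)$. Consider a method that evaluates $S$ at most $N$ times and $A$ at most $N'$ times. There is a problem with $\operatorname{dist}(0,\Omega)\le R$ for which, with probability at least $1-\eta$, the residuals of the output satisfy both*
$$r_S(r_S+r_A)\ge\frac{R^2}{16(N+1)},\qquad r_A(r_S+r_A)\ge\frac{R^2}{16(N'+1)}.\tag{4.2}$$
*If $N=N'$, then on the same event*
$$r_S\,r_A\ge\frac{R^2}{32(N+1)}.\tag{4.3}$$

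*Proof.* Apply Lemma 4.1 twice, independently, with $\rho=R/\sqrt2$ and failure probability $\eta/2$. Use $N$ and $c^2=R^2/(4(N+1))$ to obtain $T$ on $E$. Use $N'$ and $c'^2=R^2/(4(N'+1))$ to obtain $T'$ on $E'$. On either space, let $\Pi(x,t)=(0,t)$. Write $H=E\oplus E'\oplus H_0$ and set
$$S=T\oplus(I-\Pi)\oplus I,\qquad A=\Pi\oplus\tfrac12(I-T')\oplus0.$$
This is a problem, and $\Omega$ contains the point $(p,0)\oplus(p',0)\oplus0$, of norm at most $R$.

The mapping $A$ does not depend on $T$. If $T'$ is regarded as part of the seed, the run can be simulated with at most $N$ evaluations of $T$. Apply Lemma 4.1 to the $E$-component $z=(x,t)$ of the output. Since $\|z-Tz\|\le r_S$ and $|t|\le r_A$, we obtain
$$r_S(r_S+2r_A)\ge c^2$$
with probability at least $1-\eta/2$. In the same way, the $E'$-component gives
$$2r_A(2r_A+2r_S)\ge c'^2$$
with probability at least $1-\eta/2$.

These inequalities imply (4.2). By Fubini's theorem, we can fix $T$ and $T'$ so that both hold with probability at least $1-\eta$ over the seed. Finally, (4.3) follows from $\min\{r_S,r_A\}(r_S+r_A)\le2r_Sr_A$. ∎

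The problem in Theorem 4.1 depends on the number of evaluations. We next remove this dependence. Call a method *sequential* if, for some fixed $b\in\mathbb N$, it produces points $x_1,x_2,\dots$ and has evaluated each mapping at most $bn$ times when it produces $x_n$. Scheme (1.1) is sequential with $b=2$.

**Theorem 4.2.** *For every sequential method and every positive sequence $\omega_n\to0$, there is a problem for which*
$$\limsup_{n\to\infty}\frac{n\,r_S(x_n)\,r_A(x_n)}{\omega_n}=\infty\qquad\text{almost surely}.$$

*Proof.* Choose $n_1<n_2<\cdots$ with $\omega_{n_j}\le8^{-j}$. For each $j$, take the random pair $(S_j,A_j)$ on $E_j\oplus E_j'$ from the preceding proof, with $N=N'=bn_j$ and $R=\eta=2^{-j}$. Take these pairs independent.

Identify $H$ with $\bigoplus_j(E_j\oplus E_j')$, and put $S=\bigoplus_jS_j$ and $A=\bigoplus_jA_j$. The $j$th pair has a solution of norm at most $2^{-j}$, and all summands are $1$-Lipschitz. Hence $S$ and $A$ map $H$ into itself and form a problem.

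Fix $j$ and regard all other pairs as part of the seed. The preceding proof shows that
$$r_S(x_{n_j})\,r_A(x_{n_j})\ge\frac{4^{-j}}{32(bn_j+1)}$$
with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, this holds for all large $j$ almost surely. For those $j$, the quotient in the statement at $n=n_j$ is at least $2^j/(32(b+1))$. Fubini's theorem now lets us fix the problem. ∎

**Corollary 4.1.** (a) *Let $s,t>0$. A sequential method with $r_S(x_n)=O(n^{-s})$ and $r_A(x_n)=O(n^{-t})$ almost surely on every problem exists if and only if $s+t\le1$. The implied constants may depend on the problem and on the seed.*

(b) *Let $0<\varepsilon,\delta\le R/8$. Consider methods that achieve $r_S\le\varepsilon$ and $r_A\le\delta$ with probability at least $1/2$ on every problem with $\operatorname{dist}(0,\Omega)\le R$. Their bounds $N$ and $N'$ on the evaluations of $S$ and $A$ satisfy*
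$$N\ge\frac{R^2}{32\,\varepsilon(\varepsilon+\delta)},\qquad N'\ge\frac{R^2}{32\,\delta(\varepsilon+\delta)}.$$
*One deterministic method attains both bounds up to an absolute factor.*

*Proof.* (a) If $s+t\le1$, apply Corollary 3.1 with the exponent $\max\{s,t,1/2\}$. Return $x_n$ if $s\ge t$, and $y_n$ otherwise. If $s+t>1$, apply Theorem 4.2 with $\omega_n=n^{1-s-t}$.

(b) Theorem 4.1 with $\eta=1/4$ gives $N+1\ge R^2/(16\varepsilon(\varepsilon+\delta))\ge2$, and similarly for $N'$. This proves the lower bounds. For the upper bounds, apply Theorem 3.2 to $(I-S)/2$ and $A$ with tolerances $\varepsilon/2$ and $\delta$, listing the smaller tolerance first. ∎

When only the evaluations of $S$ are counted, Lemma 4.1 is sharp even in its constant.

**Theorem 4.3.** *Let $\varepsilon,\delta,R>0$, and suppose that methods are given $A$ in full. Let $N^*$ be the least number of evaluations of $S$ with which a method can achieve $r_S\le\varepsilon$ and $r_A\le\delta$, with probability at least $1/2$, on every problem with $\operatorname{dist}(0,\Omega)\le R$. Then*
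$$N^*=(1+o(1))\frac{R^2}{\varepsilon(\varepsilon+2\delta)}\qquad\text{as }\ \frac{\varepsilon+\delta}R\to0.$$

*Proof.* Put $W=R^2/(\varepsilon(\varepsilon+2\delta))$, which tends to infinity.

*Step 1. The lower bound.* If $N+1<W$, choose $c$ with $\varepsilon(\varepsilon+2\delta)<c^2<R^2/(N+1)$. Apply Lemma 4.1 with $\rho=R$ and $\eta=1/4$, and take $S=T\oplus I$ and $A=\Pi\oplus0$. The mapping $A$ is not random, so knowing it reveals nothing about $T$. A method with $N$ evaluations therefore fails with probability at least $3/4$ for some choice of $T$. Thus $N^*\ge W-1$.

*Step 2. The upper bound.* Put $\gamma=\sqrt{(\varepsilon+2\delta)/R}$, and assume $\gamma<1$. The set
$$Z=\{x:\operatorname{dist}(x,A^{-1}0)\le\delta\}$$
is closed and convex, and $r_A\le\delta$ on it. Take $p\in\Omega$ with $\|p\|\le R$. The mapping $U=P_ZS$ is nonexpansive and fixes $p$.

Perform $J=\lceil2R/(\gamma\varepsilon)\rceil=\lceil2\gamma W\rceil$ steps of the iteration in Lemma 2.3. Then put $v_0=Ux_J$ and $v_{i+1}=Uv_i$. We have
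$$v_i\in Z,\qquad\|v_0-p\|\le R,\qquad\|v_i-v_{i+1}\|\le\gamma\varepsilon.$$
Let $b_i=\|Sv_i-v_{i+1}\|$. If $b_i>0$, the unit vector $e=(Sv_i-v_{i+1})/b_i$ lies in $N_Z(v_{i+1})$. Since $p+\delta e\in Z$, we get $\langle e,v_{i+1}-p\rangle\ge\delta$. Hence, for every $i$,
$$\|v_i-p\|^2\ge\|Sv_i-p\|^2\ge\|v_{i+1}-p\|^2+b_i(b_i+2\delta).$$
Among the first $J'=\lceil W/(1-\gamma)^2\rceil$ indices, choose $i$ with the least $b_i$. Summation gives $b_i(b_i+2\delta)\le(1-\gamma)^2\varepsilon(\varepsilon+2\delta)$, so $b_i\le(1-\gamma)\varepsilon$. Therefore $r_S(v_i)\le\varepsilon$. The total number of evaluations is $J+1+J'=(1+o(1))W$. ∎

## 5. Applications

We first treat the common zero problem, for which [6, Theorems 4.3 and 4.4] give weak convergence.

**Theorem 5.1.** *Let $H$ be any real Hilbert space, let $A:H\to H$ be monotone and $k$-Lipschitz, and let $B:H\to2^H$ be maximal monotone, with $\Omega=A^{-1}0\cap B^{-1}0\ne\emptyset$. Let $f:H\to H$ be an $\alpha$-contraction. Fix $\gamma>0$ and $s\in[1/2,1)$, and put $J=(I+\gamma B)^{-1}$.*

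*Run (1.1) with $C=H$, $S=J$, $\mu=1/8$, $\lambda=1/(4k)$ and the parameters (3.11). Then $x_n$, $Jx_n$ and $y_n$ converge strongly to $q=P_\Omega f(q)$, and*
$$\|Ay_n\|=o(n^{-s}),\qquad\operatorname{dist}(0,B(Jx_n))=o(n^{-s}),\qquad\|y_n-Jx_n\|=o(n^{-(1-s)}).$$

*Proof.* The resolvent $J$ is nonexpansive, $F(J)=B^{-1}0$, and $(x-Jx)/\gamma\in B(Jx)$. Also $\hat r(A,y)=\|Ay\|$ when $C=H$. The assertions follow from Theorem 3.1. ∎

Finally, both the convergence theorem and the lower bounds extend to finite families.

**Theorem 5.2.** *Let $F_1,\dots,F_m:C\to H$, $m\ge2$, be monotone and $1$-Lipschitz, with $\Omega=\bigcap_iVI(C,F_i)\ne\emptyset$.*

(a) *Let $f:C\to C$ be an $\alpha$-contraction and let $s\in[1/2,1)$. Run (3.1) on $K=C^m$ with the parameters (3.11), where $M(x^i)_i=(F_ix^i/4)_i$, $\varphi(x^i)_i=(f(x^i))_i$, and $L$ is the projection onto the orthogonal complement of the diagonal of $H^m$. Then every component $x_n^i$ converges strongly to $q=P_\Omega f(q)$, and*
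$$r(F_i,x_n^i)=o(n^{-s}),\qquad r(F_j,x_n^i)=o(n^{-(1-s)})\quad(j\ne i).$$

(b) *In the model of Section 4, a sequential method can guarantee $r(F_i,x_n)=O(n^{-s_i})$ for all $i$, with given $s_i>0$, if and only if $s_i+s_j\le1$ whenever $i\ne j$.*

(c) *In that model, suppose that a method performs the task of Theorem 3.2 with probability at least $1/2$ on every admissible family, using at most $N_i$ evaluations of $F_i$. Then*
$$N_1+1\ge\frac{R^2}{96\,\varepsilon_1\varepsilon_2},\qquad N_i+1\ge\frac{R^2}{96\,\varepsilon_i^2}\quad(i\ge2).$$

*Proof.* (a) Apply Lemma 3.2 with $z^*=(q,\dots,q)$. It gives $Lz_n\to0$, $Mz_n+\xi_n\to0$ and $z_n-w_n\to0$. Step 3 of the proof of Theorem 3.1 then gives $z_n\to z^*$. By (3.4) and (3.3),
$$\|Lz_n\|=o(n^{-(1-s)}),\qquad\|Mz_n+\xi_n\|=o(n^{-s}).$$
Conclude by Lemma 2.1(a) and $\|x_n^i-x_n^j\|\le2\|Lz_n\|$.

(b) For sufficiency, let $s_i$ be the largest exponent, apply (a) with $s=\max\{s_i,1/2\}$, and return $x_n^i$. For necessity, take $F_i=(I-S)/2$, $F_j=A$ and all other mappings zero, and apply Corollary 4.1(a).

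(c) For the same families, (4.2) with $\eta=1/4$ gives
$$2\varepsilon_i(2\varepsilon_i+\varepsilon_j)\ge\frac{R^2}{16(N_i+1)}.$$
Choose $j=2$ if $i=1$, and $j=1$ otherwise. ∎
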